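# Minimal elements of vectorially closed sets and minimal solutions of a nonconvex set-valued optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chinaie, Fakhar, Fakhar and Hajisharifi proved that, for an algebraically solid cone $C$, a nonempty set $A$ with $A+C$ vectorially closed has a weak minimal element if and only if $A+C$ is not the whole space. We study how far this criterion extends to minimal elements for a pointed cone $C$. The corresponding necessary condition is that $A+C$ is not a union of lines with directions in $C$. Among generating, vectorially closed cones with the Riesz interpolation property, this condition is always sufficient exactly for the positive cones of universally complete vector lattices with the countable chain condition. One of these cones is dense in every vector topology. We also show that a Banach space is reflexive if and only if the condition is sufficient for all its closed well-based cones with nonempty interior. Further criteria are given in terms of faces, and the results are applied to set-valued optimization.

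**Keywords** Minimal element · Vector closure · Universally complete vector lattice · Face of a cone · Set-valued optimization

## 1 Introduction and preliminaries

Throughout, $Y$ is a real linear space and $C\neq\{0\}$ is a convex cone in $Y$ which is pointed, i.e., $C\cap(-C)=\{0\}$. We write $x\le y$ for $y-x\in C$. Given a nonempty set $K$ and a mapping $F:K\rightrightarrows Y$ with nonempty values, consider the problem

$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in K.$$

A point $a$ of a set $A\subseteq Y$ is a minimal element of $A$ if $A\cap(a-C)=\{a\}$. It is a weak minimal element if $A\cap(a-\operatorname{cor}(C))=\emptyset$, where the algebraic interior $\operatorname{cor}(C)$ is assumed to be nonempty. A point $\bar x\in K$ is a minimal solution of (SOP) if $F(\bar x)$ contains a minimal element of $F(K)$.

Chinaie et al. [5, Corollary 3] found a criterion for weak minimal elements which requires no compactness, boundedness or convexity. If $\operatorname{cor}(C)\ne\emptyset$, $A\neq\emptyset$ and $A+C$ is vectorially closed, then $A$ has a weak minimal element if and only if $A+C\ne Y$. Equivalently, $A+C$ contains no line with direction in $\operatorname{cor}(C)$. For minimal elements they assume instead that $A+C$ is convex and has an extreme point [5, Corollary 4].

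Their criterion has a natural counterpart for the set $\operatorname{Min}(A,C)$ of minimal elements. Call $y+\mathbb Rc$ a *$C$-line* if $c\in C\setminus\{0\}$. A minimal element cannot lie on a $C$-line contained in $A+C$. So one may ask whether, for all nonempty $A$ with $A+C$ vectorially closed,

$$\operatorname{Min}(A,C)\neq\emptyset\iff A+C\text{ is not a union of }C\text{-lines}.\tag{1}$$

For closed sets and closed cones in $\mathbb R^n$, a recession argument reduces (1) to the classical existence theorem for compact sections [10]. In infinite dimensions, the standard theorems assume that a section of the set is compact or cone-complete, or that it is bounded and the cone has a completeness property; see [3,9,14,17,18]. Conditions on recession cones are studied in [15]. The results closest to our first theorem concern the space $L^0$ of random variables, where closed bounded subsets of $L^0_+$ are known to have maximal elements [6,13]. The absence of $C$-lines does not imply such boundedness; see Example 2.

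Our aim is to find the limits of (1). Section 2 contains the lattice-theoretic tools. In Sect. 3 we determine all generating, vectorially closed cones with the interpolation property for which (1) holds. The only algebraically solid ones are the finite-dimensional orthants. Section 4 shows that other solid cones can satisfy (1) in infinite dimensions. There we find the exact worst-case length of a descent by Gerstewitz scalarizations, settle the case of solid cones in countable dimension whose faces are all exposed, and characterize reflexivity. We do not obtain a description of all cones satisfying (1). Section 5 deals with (SOP).

We now fix the terminology. The vector closure $\operatorname{vcl}(E)$ of $E\subseteq Y$ consists of those $y$ for which there are $q\in Y$ and $0\le\lambda_n\to0$ with $y+\lambda_nq\in E$; see [1].

- $E$ is *vectorially closed* if $\operatorname{vcl}(E)=E$. Every set which is closed in some vector topology is vectorially closed.
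- $E$ is *free disposal* if $E+C=E$.
- $C$ is *generating* if $C-C=Y$, and *algebraically solid* if $\operatorname{cor}(C)\neq\emptyset$. Note that $q\in\operatorname{cor}(C)$ if and only if every $y\in Y$ satisfies $y\le Mq$ for some $M>0$.
- $C$ has the *interpolation property* if, whenever $a_i\le b_j$ for $i,j=1,2$, there is $z$ with $a_i\le z\le b_j$ for $i,j=1,2$. Every lattice cone has this property.

Since $C$ is pointed, $\operatorname{Min}(A,C)=\operatorname{Min}(A+C,C)$. It is therefore enough to consider free disposal sets $E$. We call $y\in E$ a *line-free point* of $E$ if no $C$-line through $y$ is contained in $E$. Every point of $E$ below a line-free point is again line-free.

We say that $C$ has the *Pareto property* if, in every vectorially closed free disposal set, every line-free point lies above a minimal element. This property implies (1).

We will use the following result.

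**Proposition 1** [5, Theorem 1] *If $Y$ is a topological vector space and $\operatorname{int}(C)\ne\emptyset$, then $\operatorname{vcl}(E)=\operatorname{cl}(E)$ for every free disposal set $E$.*

For vector lattices we refer to [2,16]. A vector lattice is *universally complete* if it is Dedekind complete and every family of pairwise disjoint positive elements has a supremum. It satisfies the *countable chain condition* (ccc) if every family of pairwise disjoint nonzero positive elements is countable. The spaces $\mathbb R^n$, $\mathbb R^{\mathbb N}$ and $L^0(\mu)$, with $\mu$ a $\sigma$-finite measure, have both properties. In a Dedekind complete vector lattice every band has a band projection, which is a lattice homomorphism.

**Proposition 2** [16, Sects. 26, 29, 50] *Let $Y$ be an Archimedean vector lattice.*

(i) *$Y$ is a vector sublattice of a universally complete vector lattice $Y^u$ in which it is order dense; i.e., for each $0<z\in Y^u$ there is $c\in Y$ with $0<c\le z$.*

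(ii) *If $Y$ satisfies the ccc, then every set having a supremum contains a countable subset with the same supremum.*

(iii) *Either $Y$ is lattice isomorphic to some $\mathbb R^n$, or it contains an infinite sequence of pairwise disjoint nonzero positive elements.*

## 2 Vectorially closed sets in vector lattices

Vector closedness only concerns limits along lines. In this section we show that, for free disposal sets in a universally complete vector lattice with the ccc, it also controls arbitrary decreasing limits. Whenever $Y$ is a vector lattice, $C$ denotes its positive cone.

**Lemma 1** (i) *If $C$ is vectorially closed, then no translate of $C$ contains a line.*

(ii) *A vector lattice is Archimedean if and only if its positive cone is vectorially closed.*

*Proof* (i) If $y+\mathbb Rv\subseteq C$, then $\pm v+y/n\in C$ for all $n$. Hence $\pm v\in C$, and so $v=0$.

(ii) Let $C$ be vectorially closed and $nx\le y$ for all $n$. Then $-x+y/n\in C$, and so $x\le0$. Conversely, let $Y$ be Archimedean and $y+\lambda_nq\ge0$ with $0\le\lambda_n\to0$. Then $y^-\le\lambda_n|q|$ for all $n$, and so $y^-=0$. □

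The construction of the element $w$ in the next proof is a standard device for laterally complete spaces; see [2, Chap. 7] and [8].

**Proposition 3** *Let $Y$ be a universally complete vector lattice with the ccc, and let $E$ be vectorially closed and free disposal. If a nonempty chain in $E$ has an infimum $y$ in $Y$, then $y\in E$.*

*Proof* By Proposition 2(ii), the chain contains a sequence $y_n\downarrow y$. Put $x_n=y_n-y$ and $u=x_1$, and fix $\varepsilon>0$. Let $P_n$ be the projection onto the band generated by $(x_n-\varepsilon u)^+$, and let $p_n=P_nu$. These bands decrease, and

$$P_n(x_n-\varepsilon u)=(x_n-\varepsilon u)^+\ge0.$$

Hence $\varepsilon p_n\le P_nx_n\le x_n$, so that $p_n\downarrow0$. The same identity gives $(x_n-\varepsilon u)^+\le p_n$, and therefore

$$x_n\le\varepsilon u+p_n.\tag{2}$$

The elements $d_k=p_k-p_{k+1}$ are positive and pairwise disjoint, so $w=\sup_k kd_k$ exists. For $m>n$,

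$$n(p_n-p_m)=\sup_{n\le k<m}nd_k\le w.$$

Since $p_m\downarrow0$, we get $p_n\le w/n$. By (2), $y+\varepsilon u+w/n\ge y_n$, and so this point belongs to $E$. Vector closedness in the direction $w$ gives $y+\varepsilon u\in E$. As $\varepsilon$ was arbitrary, vector closedness in the direction $u$ gives $y\in E$. □

The next lemma is a form of Fremlin's boundedness criterion [8]; compare the decomposition of convex subsets of $L^0_+$ in [4]. We include a proof.

**Lemma 2** *Let $Y$ be a universally complete vector lattice, and let $D\subseteq C$ have no upper bound. Then there is $c>0$ such that $\sup_{d\in D}(d\wedge nc)=nc$ for every $n\ge1$.*

*Proof* Suppose that there is no such $c$. Call a band $B$ *good* if the projection of $D$ onto $B$ is bounded above. By Zorn's lemma there is a maximal family $(B_i)$ of pairwise disjoint nonzero good bands.

Assume that some $c>0$ is disjoint from every $B_i$. For a suitable $n$,

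$$v:=nc-\sup_{d\in D}(d\wedge nc)>0.$$

For each $d\in D$ we have $v\le(nc-d)^+$, so $v$ is disjoint from $(d-nc)^+$. If $P$ is the projection onto the band generated by $v$, then

$$Pd\le P(nc)+P\big((d-nc)^+\big)\le nc.$$

Thus this band is good. It is disjoint from every $B_i$ because $v\le nc$, and this contradicts maximality.

Hence only $0$ is disjoint from every $B_i$. Let $P_i$ be the projection onto $B_i$, let $w_i=\sup P_i(D)\in B_i$, and let $w=\sup_iw_i$. For $d\in D$ and every $i$ we have $P_id\le w_i\le P_iw$, and so $P_i\big((d-w)^+\big)=0$. It follows that $d\le w$ for all $d\in D$, a contradiction. □

**Proposition 4** *Under the assumptions of Proposition 3, let $y$ be a line-free point of $E$. Then every nonempty chain $\Gamma\subseteq E\cap(y-C)$ has an infimum, and this infimum belongs to $E$.*

*Proof* Suppose that $D=y-\Gamma$ has no upper bound, and take $c$ from Lemma 2. For fixed $n$, the set $\{y-(d\wedge nc):d\in D\}$ is a chain with infimum $y-nc$. It lies in $E$, because $y-(d\wedge nc)\ge y-d\in E$. By Proposition 3, $y-nc\in E$ for all $n$. Thus $y+\mathbb Rc\subseteq E$, a contradiction.

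So $\Gamma$ is bounded below. It has an infimum by Dedekind completeness, and Proposition 3 applies. □

## 3 Minimal elements for cones with the interpolation property

We now prove the main result. In this class of cones, either the Pareto property holds, or (1) already fails for a convex set which contains no line at all.

**Theorem 1** *Let $C$ be generating and vectorially closed, and let it have the interpolation property. The following statements are equivalent:*

(i) *$C$ has the Pareto property;*

(ii) *the equivalence* (1) *holds for every nonempty $A$ such that $A+C$ is vectorially closed;*

(iii) *every nonempty, convex, vectorially closed, free disposal set containing no line has a minimal element;*

(iv) *$Y$, ordered by $C$, is a universally complete vector lattice with the ccc.*

*Proof* The implications (i)⇒(ii)⇒(iii) are clear.

Assume (iv), and let $y$ be a line-free point of a vectorially closed free disposal set $E$. By Proposition 4 and Zorn's lemma, $E\cap(y-C)$ has a minimal element. This element is minimal in $E$, so (i) holds.

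Now assume (iii). We prove (iv) in three steps.

*Step 1: $Y$ is an Archimedean vector lattice.* For $a,b\in Y$, let $U=(a+C)\cap(b+C)$. This set is nonempty because $C$ is generating. It is convex, vectorially closed and free disposal, and it contains no line by Lemma 1(i). So it has a minimal element $u$.

If $v\in U$, interpolation gives $z\in U$ with $z\le u$ and $z\le v$. Then $z=u$, and hence $u\le v$. Thus $u=a\vee b$. By Lemma 1(ii), the vector lattice $Y$ is Archimedean.

*Step 2: $Y$ is universally complete.* Take $Y^u$ from Proposition 2(i). For $0\le s\in Y^u$, put

$$E_s=\{y\in Y:\ y+s\ge0\text{ in }Y^u\}.$$

This set contains $0$ and is convex and free disposal. By Lemma 1 applied in $Y^u$, it is vectorially closed and contains no line. Let $y$ be a minimal element of $E_s$.

If $y+s>0$, order density gives $c\in Y$ with $0<c\le y+s$. Then $y-c\in E_s$, which is impossible. Hence $s=-y\in Y$, and so $Y=Y^u$.

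*Step 3: $Y$ satisfies the ccc.* Suppose that $(e_i)_{i\in I}$ is an uncountable family of pairwise disjoint nonzero positive elements. For nonempty $J\subseteq I$ let $s_J=\sup_{i\in J}e_i$, which exists by Step 2. Define

$$E=\bigcup\{-s_J+C:\ J\subseteq I\text{ nonempty and countable}\}.$$

Every countable subset of $E$ lies in a single member of this union. Therefore $E$ is convex and vectorially closed. It is free disposal, and it contains no line because $E\subseteq-s_I+C$.

Let $y\ge-s_J$ with $J$ countable, and choose $i\in I\setminus J$. Since $e_i$ is disjoint from $s_J$,

$$y-e_i\ge-s_J-e_i=-s_{J\cup\{i\}}.$$

Thus no point of $E$ is minimal, contrary to (iii). □

In particular, within this class the criterion of [5] extends to minimal elements only in finite dimensions.

**Corollary 1** *Let $C$ be as in Theorem 1. Assume that $C$ is algebraically solid, or that $Y$ has a norm for which order intervals are bounded. Then the statements of Theorem 1 hold if and only if $(Y,C)$ is isomorphic to some $(\mathbb R^n,\mathbb R^n_+)$.*

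*Proof* The space $\mathbb R^n$ satisfies (iv). Conversely, suppose that (iv) holds and $Y$ is not lattice isomorphic to any $\mathbb R^n$. Take a disjoint sequence $(e_n)$ from Proposition 2(iii).

If $q\in\operatorname{cor}(C)$, the Archimedean property allows us to rescale so that $e_n\not\le nq$. Then no multiple of $q$ dominates $\sup_ne_n$, a contradiction. In the normed case, rescale so that $\|e_n\|=n$. Then the interval $[0,\sup_ne_n]$ is unbounded, again a contradiction. □

**Example 1** The positive cone of $\mathbb R^I$ has the Pareto property if and only if $I$ is countable. The positive cone of $L^p[0,1]$, $0\le p\le\infty$, has it only for $p=0$. For $p>0$, Step 2 gives the counterexample $\{y\in L^p:y\ge-s\}$, where $s$ is any nonnegative measurable real function outside $L^p$.

The next example shows that the section at a line-free point need not be bounded, even in measure.

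**Example 2** In $L^0[0,1]$ let $A=\{-n1_{B_n}:n\ge1\}$, where the sets $B_n$ are independent and have measure $1/2$. The section of $A+C$ at $0$ contains $A$, so it is unbounded in measure.

The set $A+C$ is vectorially closed. Indeed, let $y+\lambda_jq\ge-n_j1_{B_{n_j}}$ with $\lambda_j\to0$. If some value $n_j=n$ occurs infinitely often, then $y\ge-n1_{B_n}$. Otherwise almost every point lies outside infinitely many $B_{n_j}$, and so $y\ge0$.

Moreover, $A+C$ contains no $C$-line. Suppose that $c\in C\setminus\{0\}$ and $y-jc\ge-n_j1_{B_{n_j}}$ for all $j$. Then $n_j\to\infty$. For some $k$ the set $\{y-kc<0\}$ has positive measure, and it is contained almost everywhere in $B_{n_j}$ for every $j\ge k$. This contradicts independence.

For solid cones, vector closedness of free disposal sets is closedness in the core convex topology [5, Corollary 2]. Theorem 1, in contrast, covers a space in which no existence theorem for closed ordering cones can be used, whatever vector topology is chosen. The covering argument below goes back to Floyd [7].

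**Example 3** Let $Y$ be the vector lattice of real Borel functions on $[0,1]$, where two functions are identified if they agree outside a meager set. We show that

(i) $C$ has the Pareto property;

(ii) $C$ is dense in $Y$ for every vector topology on $Y$.

Every nonmeager Borel set is comeager in some rational interval. Hence $Y$ satisfies the ccc, and by order density so does $Y^u$. Countable families which are bounded above, or positive and disjoint, have suprema in $Y$, computed pointwise outside a meager set.

If a nonempty $D\subseteq Y$ is bounded above in $Y$, Proposition 2(ii) gives a countable $D_0\subseteq D$ with the same supremum in $Y^u$. The supremum of $D_0$ in $Y$ is then the supremum of $D$ in $Y$. Thus $Y$ is universally complete, and (i) follows from Theorem 1.

For (ii), fix a vector topology, a neighborhood $V$ of $0$, and $g\in C$. Choose open neighborhoods $V_k$ of $0$ with $V_0+\dots+V_n\subseteq V$ for all $n$. The set $Y\setminus(V_k-C)$ is closed and free disposal, and it does not contain $0$. By Proposition 3, every sequence decreasing to $0$ has a term in $V_k-C$.

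Enumerate the rationals of $[0,1]$ as $r_1,r_2,\dots$. By the preceding remark, there are relatively open intervals $I_k\ni r_k$ with $g1_{I_k}\in V_k-C$. Let $R_n=[0,1]\setminus(I_1\cup\dots\cup I_n)$. Since $\bigcap_nR_n$ is nowhere dense, $g1_{R_n}\downarrow0$. Hence $g1_{R_n}\in V_0-C$ for some $n$. Now

$$g\le g1_{R_n}+\sum_{k=1}^ng1_{I_k}\in V-C,$$

so $-g+V$ meets $C$. Therefore $-C\subseteq\operatorname{cl}(C)$, and $Y=C-C\subseteq\operatorname{cl}(C)$.

## 4 Minimal elements for algebraically solid cones

In this section we drop the interpolation property. We first give a sufficient condition which is valid for every pointed cone. We then obtain two characterizations for solid cones.

A *face* of $C$ is a convex cone $G\subseteq C$ such that $0\le c\le d\in G$ implies $c\in G$. The smallest face containing $d\in C$ is

$$\operatorname{face}(d)=\{c\in C:\ \varepsilon c\le d\text{ for some }\varepsilon>0\}.$$

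A face is *exposed* if it equals $C\cap\ker f$ for a linear functional $f$ which is nonnegative on $C$. Let $\ell(C)\le\infty$ be the supremum of the sizes of finite chains of nonzero faces. Every face satisfies $G=C\cap(G-G)$, so $\ell(C)\le\dim Y$.

A *descent* in a free disposal set $E$ is a finite or infinite sequence $y_0,y_1,\dots$ in $E$ such that, for each index $k\ge1$,

$$y_{k-1}-y_k\in C\setminus\{0\},\qquad y_k-\varepsilon(y_{k-1}-y_k)\notin E\quad\text{for all }\varepsilon>0.$$

Each step is an exact line search. It amounts to one evaluation of a Gerstewitz functional $\varphi_E^c(y)=\inf\{t\in\mathbb R:y+tc\in E\}$. In [5, Propositions 6 and 7], a single evaluation locates a weak minimal element of $A+C$. For minimal elements the number of steps is governed by chains of faces, much as in bounds for the Carathéodory number [11].

**Theorem 2** (i) *If $C$ has no infinite strictly decreasing sequence of faces, then every descent is finite and $C$ has the Pareto property.*

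(ii) *No descent has more than $\ell(C)$ steps. For every positive integer $N\le\ell(C)$, the set $E=C$ has a descent with $N$ steps.*

(iii) *Let $C$ be algebraically solid and vectorially closed. If $C$ has an infinite strictly decreasing sequence of faces, then there is an infinite descent in some convex, vectorially closed, free disposal set which is bounded below.*

*Proof* Given a descent in $E$, put

$$G_k=\bigcup_{n\ge k}\operatorname{face}(y_k-y_n).\tag{3}$$

These unions are increasing, so each $G_k$ is a face. Also $G_k\subseteq G_{k-1}$. If $c\in G_k$, then $y_k-\varepsilon c\ge y_n$ for some $\varepsilon>0$ and some $n$. Hence

$$c\in G_k\ \Longrightarrow\ y_k-\varepsilon c\in E\text{ for some }\varepsilon>0.\tag{4}$$

It follows that $y_{k-1}-y_k\in G_{k-1}\setminus G_k$. This proves the finiteness in (i) and the upper bound in (ii).

To finish (i), let $E$ be vectorially closed, and let $y_0,\dots,y_k$ be a descent starting at a line-free point. If $y_k$ is not minimal, choose $c\in C\setminus\{0\}$ with $y_k-c\in E$. Since $y_k$ is line-free, $t=\varphi^c_E(y_k)$ is finite, and $t\le-1$. By vector closedness, $y_{k+1}=y_k+tc$ lies in $E$, and it prolongs the descent. As there is no infinite descent, we reach a minimal element below $y_0$.

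To finish (ii), take faces $H_1\supsetneq\dots\supsetneq H_N\supsetneq H_{N+1}=\{0\}$ and $c_k\in H_k\setminus H_{k+1}$. Put $y_k=c_{k+1}+\dots+c_N$ for $0\le k\le N$. Then $y_k\in H_{k+1}$, so $y_k-\varepsilon c_k\notin C$ for $k\ge1$ and $\varepsilon>0$. This is a descent in $C$.

For (iii), fix $q\in\operatorname{cor}(C)$ and use the norm $\|y\|=\inf\{t>0:-tq\le y\le tq\}$. By Proposition 1, $C$ is norm closed. Take faces $H_1\supsetneq H_2\supsetneq\cdots$ and $c_k\in H_k\setminus H_{k+1}$. We choose $t_n>0$ inductively and put

$$y_n=-\sum_{k=1}^nt_kc_k,\qquad\delta_n=\min_{1\le k\le n}\operatorname{dist}\Big(y_k-y_n-\frac{c_k}{n},\,C\Big),$$

with $y_0=0$. Each $\delta_n$ is positive, because $y_k-y_n\in H_{k+1}$ and $c_k\notin H_{k+1}$. We require

$$\|t_nc_n\|\le2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\}.$$

Let $E$ be the closure of the increasing union $\bigcup_m(y_m+C)$. It is convex, closed and free disposal, and it is contained in $-q+C$.

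For $m\ge n\ge k\ge1$ we have $\|y_m-y_n\|\le\delta_n/2$. So the distance from $y_k-c_k/n$ to $y_m+C$ is at least $\delta_n/2$. Thus $y_k-c_k/n\notin E$ for all $n\ge k$, and $(y_k)$ is an infinite descent in $E$. □

**Example 4** Let $X$ be any strictly convex normed space, complete or not, and let $C=\{(x,t)\in X\times\mathbb R:\|x\|\le t\}$. The sum of two nonproportional elements of $C$ is an interior point. Hence each nonzero face other than $C$ is a ray, and $\ell(C)\le2$. So this solid cone has the Pareto property, and two line searches suffice.

The counterexamples in the rest of the section come from the following construction.

**Proposition 5** *Let $C$ be algebraically solid, and let $G_1\supseteq G_2\supseteq\cdots$ be nonzero exposed faces with $\bigcap_kG_k=\{0\}$. Then there is a nonempty, convex, vectorially closed, free disposal set which contains no $C$-line and has no minimal element.*

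*Proof* Fix $q\in\operatorname{cor}(C)$. Write $G_k=C\cap\ker f_k$, where $f_k\ge0$ on $C$ and $f_k(q)\le1$. Put

$$E=\{y\in Y:\ f_k(y)\ge-k\text{ for all }k\ge1\}.$$

This set contains $0$ and is convex, vectorially closed and free disposal. If $c\in C$ and $y+\mathbb Rc\subseteq E$, then $f_k(c)=0$ for all $k$, and so $c=0$.

Let $y\in E$. Choose an integer $N\ge1$ with $y\ge-(N-1)q$, and choose $c\in G_N\setminus\{0\}$ with $c\le q$. For $k\le N$ we have $f_k(y-c)=f_k(y)\ge-k$. For $k>N$ we have $f_k(y-c)\ge-N>-k$. Hence $y-c\in E$, so $y$ is not minimal. □

For instance, (1) fails for the cone of positive semidefinite operators in the space of bounded self-adjoint operators on $\ell_2$. Here we let $G_k$ consist of the positive operators vanishing on the first $k$ basis vectors.

**Theorem 3** *Let $Y$ have countable dimension, let $C$ be algebraically solid, and let every face of $C$ be exposed. The following statements are equivalent:*

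(i) *$C$ has the Pareto property;*

(ii) *every nonempty, convex, vectorially closed, free disposal set containing no $C$-line has a minimal element;*

(iii) *every decreasing sequence of nonzero faces of $C$ has a nonzero intersection.*

*Proof* The implication (i)⇒(ii) is clear, and (ii)⇒(iii) follows from Proposition 5.

Assume (iii). Write $Y$ as an increasing union of finite-dimensional subspaces $Y_k$, $k\ge1$, with $C\cap Y_1\ne\{0\}$. Let $y_0$ be a line-free point of a vectorially closed free disposal set $E$. Given $y_{k-1}\in E$ below $y_0$, apply Theorem 2(i) to the cone $C\cap Y_k$, the set $(E-y_{k-1})\cap Y_k$ and its line-free point $0$. We obtain $y_k\in E$ with $y_k\le y_{k-1}$ and

$$y_k-c\notin E\quad\text{for all }c\in(C\cap Y_k)\setminus\{0\}.\tag{5}$$

Define the decreasing sequence of faces $G_k$ by (3). Implication (4) remains valid, since its proof only uses that $(y_k)$ is a decreasing sequence in $E$. By (5), $G_k\cap Y_k=\{0\}$, and so $\bigcap_kG_k=\{0\}$.

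By (iii), $G_k=\{0\}$ for some $k$. Then $y_n=y_k$ for all $n\ge k$. Applying (5) for all these $n$ shows that $y_k$ is minimal in $E$. □

A cone $C$ in a Banach space $Y$ is *well-based* if there is $g\in Y^*$ with $\|c\|\le g(c)$ for all $c\in C$. For closed cones of this kind, the Bishop–Phelps argument gives minimal elements of nonempty closed bounded sets in every Banach space. When boundedness is replaced by the absence of $C$-lines, reflexivity is needed.

**Theorem 4** *For a nonzero Banach space $Y$, the following statements are equivalent:*

(i) *$Y$ is reflexive;*

(ii) *every closed well-based convex cone in $Y$ with nonempty interior has the Pareto property;*

(iii) *for every such cone $C$, each nonempty, closed, convex, free disposal set containing no $C$-line has a minimal element.*

*Proof* (i)⇒(ii). Let $y$ be a line-free point of a vectorially closed free disposal set $E$. By Proposition 1, $E$ is closed. By Zorn's lemma, it is enough to show that every nonempty chain $\Gamma\subseteq E\cap(y-C)$ has a lower bound in $E$.

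If $g$ is bounded below on $\Gamma$, then $\Gamma$, viewed as a decreasing net, is Cauchy. Its limit lies in $E$ and is a lower bound, since $C$ is closed.

Otherwise there is a decreasing sequence $(y_n)$ in $\Gamma$ with $0<r_n:=g(y-y_n)\to\infty$. The vectors $b_n=(y-y_n)/r_n$ lie in $C$ and have norm at most $1$. Passing to a subsequence, they converge weakly to some $b\in C$ with $g(b)=1$.

The set $H=\bigcup_n(y_n+C)$ is a convex subset of $E$, so its weak closure lies in $E$. For $t>0$ and $r_n\ge t$ we have $y-tb_n\ge y_n$, and hence $y-tb_n\in H$. Therefore $y-tb\in E$ for all $t>0$. This is impossible, as $y$ is line-free.

(ii)⇒(iii) is clear.

(iii)⇒(i). Let $Y$ be nonreflexive, and identify it with $X\times\mathbb R$, where $X$ is a closed hyperplane. Then $X$ is nonreflexive. By a theorem of James [12], there are $x_n$ in the unit ball $B_X$ and $f_k$ in the unit ball of $X^*$ such that

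$$f_k(x_n)=\tfrac12\quad(k\le n),\qquad f_k(x_n)=0\quad(k>n).$$

Let $B$ be the closed convex hull of $\{x_n:n\ge1\}\cup\frac14B_X$, and let $C=\mathbb R_+(B\times\{1\})$. This cone is closed and well-based, and $(0,1)\in\operatorname{int}(C)$.

The functionals $h_k(x,t)=t/2-f_k(x)$ are nonnegative on $C$. Thus $G_k=C\cap\ker(h_1+\dots+h_k)$ is a decreasing sequence of exposed faces, and $(x_k,1)\in G_k$.

The set $\{x\in X:\limsup_kf_k(x)\le1/4\}$ is closed and convex. It contains every $x_n$ and $\frac14B_X$, and hence it contains $B$. So no $x\in B$ satisfies $f_k(x)=1/2$ for all $k$, which means that $\bigcap_kG_k=\{0\}$. By Propositions 5 and 1, (iii) fails. □

The next example shows that the hypothesis of Theorem 2(i) is not necessary for the Pareto property.

**Example 5** In $\ell_2\times\mathbb R^2$ let

$$C=\{(x,s,t):\ \|x\|\le t,\ 0\le s\le t,\ x_n+s\ge0\text{ for all }n\}.$$

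This cone is closed and well-based, and $(0,1,2)$ is an interior point. By Theorem 4 it has the Pareto property. However, the faces defined by $x_1+s=\dots=x_k+s=0$ decrease strictly, so infinite descents occur by Theorem 2(iii).

## 5 Minimal solutions of set-valued mappings

We now apply the preceding results to (SOP). Let $K$ be a topological space. We call $F$ *level closed* if

$$L(y)=\{x\in K:\ y\in F(x)+C\}$$

is closed for every $y\in Y$. This notion needs no topology on $Y$, so it is available in Example 3. If $Y$ is a topological vector space, $C$ is closed and $F$ is upper semicontinuous, then $F$ is level closed, because $L(y)=\{x\in K:F(x)\cap(y-C)\ne\emptyset\}$.

The first part of the next proof adapts the argument of [5, Theorem 3].

**Theorem 5** *Let $C$ be generating and have the Pareto property. Let $K$ be compact, let $F$ be level closed, and let $F(x)+C$ be vectorially closed for each $x\in K$. Then* (SOP) *has a minimal solution if and only if there is $y\in F(K)+C$ such that none of the sets $F(x)+C$ contains a $C$-line through $y$.*

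*Proof* Put $E=F(K)+C$. Suppose that $y+\lambda_nz\in E$ with $0\le\lambda_n\to0$, and choose $q\in C$ with $z\le q$. The closed sets $L(y+q/m)$, $m\ge1$, are nonempty and decreasing, so they have a common point $x_0$. Then $y\in\operatorname{vcl}(F(x_0)+C)=F(x_0)+C$. Thus $E$ is vectorially closed.

Next, let $y+\mathbb Rc$ be a $C$-line in $E$. The closed sets $L(y-mc)$, $m\ge1$, are nonempty and decreasing. For a common point $x_1$ we have $y+\mathbb Rc\subseteq F(x_1)+C$. Hence the stated condition says exactly that $E$ has a line-free point, and the conclusion follows from (1). □

We obtain the following counterpart of [5, Corollary 6] for minimal solutions.

**Corollary 2** *Let $Y$ be a topological vector space, and let $C$ be closed and generating. Let $K$ be compact and $F$ upper semicontinuous. Assume that each $F(x)+C$ is vectorially closed and contains no $C$-line. Then* (SOP) *has a minimal solution in each of the following cases:*

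(i) *$Y$, ordered by $C$, is a universally complete vector lattice with the ccc;*

(ii) *$C$ has no infinite strictly decreasing sequence of faces;*

(iii) *$Y$ is a reflexive Banach space, and $C$ is well-based with nonempty interior.*

*Proof* Combine Theorem 5 with Theorems 1, 2 and 4, respectively. □

**Remark 1** Cases (i) and (iii) are sharp even when $K$ is a single point and the value of $F$ is convex. By Theorem 1, the conclusion fails for every closed generating cone with the interpolation property which is not covered by (i). By Theorem 4, it fails in every nonreflexive Banach space for some closed well-based cone with nonempty interior.
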